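# A SHORT PROOF, AND THE EXACT RANGE, OF THE PREDICTION BOUND FOR SQUARE-ROOT LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main finite sample theorem of Belloni, Chernozhukov and Wang bounds the prediction error of √LASSO in terms of a slack constant $c>1$ and a normalized penalty level $\rho<1$. We give a short proof, in which a linear bound on the residual norm is substituted into the first order condition. It needs no auxiliary lemma and no quadratic inequality, and it halves the constant when $2\rho\le c-1$. It also gives the journal version of the theorem, again with half the constant.

The original statement cannot be proved for all parameters, because it is false when $c<(\sqrt{17}-1)/2\approx1.56$. We prove it for every pair $(c,\rho)$ for which it is true, and give a counterexample with three regressors for every other pair. The rate of convergence is unaffected.

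## 1. Introduction

Suppose that outcomes are generated by

$$y_i=f(z_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

and that $f(z_i)$ is approximated by $x_i'\beta_0$, where $x_i\in\mathbb R^p$ and $\beta_0$ has $s$ non-zero entries. Write $\mathbb E_n$ for the average over $i$, and let $\widehat Q(\beta)=\mathbb E_n[(y_i-x_i'\beta)^2]$. For a penalty level $\lambda>0$, the √LASSO estimator is

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \sqrt{\widehat Q(\beta)}+\frac\lambda n\|\beta\|_1.\tag{1.2}$$

The analysis of (1.2) by Belloni, Chernozhukov and Wang [1] rests on their Theorem 4, whose parametric case is Theorem 1 of [2]. It assumes that $\lambda/n$ dominates the score by a factor $c>1$, and that $\rho=\lambda\sqrt s/(n\kappa_{\bar c})<1$, where $\kappa_{\bar c}$ is a restricted eigenvalue. Its conclusion is

$$\|\hat\beta-\beta_0\|_{2,n}\le 2B\sqrt{\widehat Q(\beta_0)},\qquad B:=\frac{(1+1/c)\rho}{1-\rho^2}.\tag{1.3}$$

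Two methods have been used for bounds of this kind. The first, used in [1, 2], applies the cone argument of [4], expands $\widehat Q(\hat\beta)-\widehat Q(\beta_0)$ in two ways, and reduces the result to a quadratic inequality. As we explain in Section 3.2, one step of that reduction overlooks a sign. The journal version [3] of [1] states a different bound, which is valid. See [5, 6] for group penalties and for a sharper logarithmic factor.

The second method views (1.2) as a LASSO with an estimated noise level. It combines a LASSO oracle inequality, proved from the first order condition as in [7], with a separate estimate of the ratio $\widehat Q(\hat\beta)/\widehat Q(\beta_0)$. Sun and Zhang [9] control this ratio through the derivative of a profile loss. They already obtain the leading constant $1+1/c$, under a stronger requirement on $\lambda$. Van de Geer [10] and Stucky and van de Geer [8] control the ratio under an upper bound on $\|\beta_0\|_1$.

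This paper makes two contributions. The first is a proof that needs neither the quadratic expansion nor the estimate of the ratio. Its ingredients are known: the cone argument is Step 1 of the proof in [1], and the first order inequality appears in Lemma 2 of [8] and in the proof of Lemma 4 there. The simplification lies in combining them. The cone argument already places the residual norm between two linear functions of the prediction error. Substituting one of them into the first order inequality finishes the proof, and the sign of $\|\hat\beta\|_1-\|\beta_0\|_1$ says which one.

The second contribution is to show that this proof covers everything that is true. The bound (1.3) is valid for a pair $(c,\rho)$ if and only if $2\rho\le c-1$ or $2B\ge1$. We are not aware of an earlier counterexample. All proofs are in the appendix, and they use no result from the papers cited.

## 2. Nonparametric Regression Model

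The setting is that of [1].

**Condition ASM.** *In (1.1), the $z_i$ are fixed and the $\epsilon_i$ are i.i.d. with mean zero and variance one. The regressors $x_i=P(z_i)$ are transformations of $z_i$ with $\mathbb E_n[x_{ij}^2]=1$ for every $j$. The target $\beta_0$ minimizes*

$$\mathbb E_n[(f(z_i)-x_i'\beta)^2]+\sigma^2\|\beta\|_0/n.\tag{2.4}$$

Let $T=\operatorname{supp}(\beta_0)$ and $s=|T|$. Let $Y$ be the vector of outcomes, and let $X$ be the matrix with rows $x_i'$ and columns $X_j$. We equip $\mathbb R^n$ with the inner product $\langle v,w\rangle=\mathbb E_n[v_iw_i]$ and its norm $\|\cdot\|_n$. The prediction norm is $\|\delta\|_{2,n}=\|X\delta\|_n$.

**2.1. Conditions on the Gram Matrix.** For $c>1$ put $\bar c=(c+1)/(c-1)$ and $\Delta_{\bar c}=\{\delta\ne0:\|\delta_{T^c}\|_1\le\bar c\|\delta_T\|_1\}$. Define

$$\kappa_{\bar c}=\min_{\delta\in\Delta_{\bar c}}\frac{\sqrt s\,\|\delta\|_{2,n}}{\|\delta_T\|_1},\qquad \rho=\frac{\lambda\sqrt s}{n\kappa_{\bar c}},\tag{2.5}$$

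with $\rho=0$ if $s=0$.

**2.2. Condition on the Penalty Level.** The vector $u=Y-X\beta_0$ contains both the noise and the approximation error. The score $\tilde S$ has entries $\tilde S_j=\langle X_j,u\rangle/\|u\|_n$, with $\tilde S=0$ if $u=0$. In either case $-\tilde S$ is a subgradient of $\sqrt{\widehat Q}$ at $\beta_0$. We work on the event

$$\lambda\ge c\tilde\Lambda,\qquad\tilde\Lambda=n\|\tilde S\|_\infty.\tag{2.6}$$

## 3. Finite-Sample Analysis of √LASSO

**3.1. Upper Bounds on the Prediction Norm.** The bounds in this subsection are deterministic and hold for every minimizer. Their proofs use neither the law of the noise nor (2.4).

**Theorem 1** (Upper Bound on the Prediction Norm). *Assume Condition ASM, $c>1$, $\lambda\ge c\tilde\Lambda$ and $\rho<1$. Then*

$$\|\hat\beta-\beta_0\|_{2,n}\le\max\{B,1\}\sqrt{\widehat Q(\beta_0)}.$$

*If moreover $2\rho<c-1$, then*

$$\|\hat\beta-\beta_0\|_{2,n}\le B\sqrt{\widehat Q(\beta_0)}.$$

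The first bound implies (1.3) whenever $2B\ge1$, and the second is half of (1.3). Together they give, for all $c>1$ and $\rho<1$,

$$\|\hat\beta-\beta_0\|_{2,n}\le\max\left\{\frac{1+1/c}{1-\rho^2},\ \frac2{c-1}\right\}\frac{\lambda\sqrt s}{n\kappa_{\bar c}}\sqrt{\widehat Q(\beta_0)}.$$

Hence the rate claimed in [1] holds under exactly the hypotheses made there.

The journal version [3] allows the penalty $\|\Gamma\beta\|_1$ in (1.2), where $\Gamma$ is diagonal with positive entries. It replaces $\kappa_{\bar c}$ by two impact factors,

$$\varrho_c=\sup_{\delta\in R_c,\ \|\delta\|_{2,n}>0}\frac{|\tilde S'\delta|}{\|\delta\|_{2,n}},\qquad
\bar\kappa=\inf_{\|\Gamma(\beta_0+\delta)\|_1<\|\Gamma\beta_0\|_1}\frac{\sqrt s\,\|\delta\|_{2,n}}{\|\Gamma\beta_0\|_1-\|\Gamma(\beta_0+\delta)\|_1}.$$

Here $R_c=\{\delta:\|\Gamma\delta\|_1\ge c(\|\Gamma(\beta_0+\delta)\|_1-\|\Gamma\beta_0\|_1)\}$. If $\beta_0=0$, one sets $\varrho_c=0$ and $\bar\kappa=\infty$. In this form our argument needs no distinction of cases.

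**Theorem 2** (Upper Bound via Impact Factors). *Let $\hat\beta$ be computed with the penalty $\|\Gamma\beta\|_1$. If $\lambda/n\ge c\|\Gamma^{-1}\tilde S\|_\infty$ for some $c>1$, and $\bar\zeta:=\lambda\sqrt s/(n\bar\kappa)<1$, then*

$$\|\hat\beta-\beta_0\|_{2,n}\le\frac{\varrho_c+\bar\zeta}{1-\bar\zeta^2}\sqrt{\widehat Q(\beta_0)}.$$

Theorem 1 of [3] is this inequality with twice the right side.

**3.2. Lower Bounds and the Exact Range.** Both terms of the maximum in Theorem 1 are needed. As soon as $2\rho$ exceeds $c-1$, the estimator may fit all of the noise.

**Theorem 3** (Lower Bounds on the Prediction Norm). *Let $c>1$, $0<\rho<1$, $n\ge3$ and $0<\alpha<1$. For each statement below there are a model obeying Condition ASM, with $s=1$ and no approximation error, and a penalty level giving this value of $\rho$. With probability at least $1-\alpha$, they satisfy $\lambda=c\tilde\Lambda$ and $\widehat Q(\beta_0)>0$, the minimizer $\hat\beta$ is unique, and the statement holds.*

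*(i) Provided $c-1<2\rho\le c$, and with $p=3$:* $\ \|\hat\beta-\beta_0\|_{2,n}=\sqrt{\widehat Q(\beta_0)}$.

*(ii) With $p=1$:* $\ \|\hat\beta-\beta_0\|_{2,n}\ge(1+1/c)\rho\sqrt{\widehat Q(\beta_0)}$.

By part (ii), the constant $B$ is optimal up to the factor $1-\rho^2$.

Part (i) contradicts Theorem 4 of [1] and Theorem 1 of [2] as stated. Take the value $c=1.1$ recommended there, and $\rho=0.1$. The ratio of the error to $\sqrt{\widehat Q(\beta_0)}$ is then $1$, whereas $2B<0.39$. Weakening the denominator of $B$ to $1-\rho$ would still leave the bound below $0.43$.

The faulty step in [1] follows display (E.36). There $\sqrt{\widehat Q(\hat\beta)}$ is replaced by an upper bound inside (E.35), where it multiplies

$$\sqrt s\,\|\hat\beta-\beta_0\|_{2,n}/\kappa_{\bar c}-\|\hat\beta_{T^c}\|_1.$$

This factor can be negative, and it is negative in our example.

**Corollary 1** (Exact Range of the Original Bound). *Fix $c>1$ and $0\le\rho<1$. Condition ASM and (2.6) imply (1.3) if and only if*

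$$2\rho\le c-1\qquad\text{or}\qquad 2B\ge1.$$

*In the first case, (1.3) holds with $B$ in place of $2B$. The bound (1.3) is valid for all $\rho<1$ if and only if $c\ge(\sqrt{17}-1)/2$.*

For $c=1.1$, the exceptional values are $0.05<\rho<0.246\ldots$

## Appendix A. Proofs of Section 3.1

Write $\mu=\lambda/n$, $\delta=\hat\beta-\beta_0$ and $\hat u=Y-X\hat\beta=u-X\delta$, and set

$$\sigma_0=\|u\|_n=\sqrt{\widehat Q(\beta_0)},\qquad\hat\sigma=\|\hat u\|_n,\qquad d=\|\delta\|_{2,n}.$$

We may assume $d>0$.

*Proof of Theorem 1.* Define

$$g=\frac{\tilde S'\delta}{d},\qquad k=\frac{\mu(\|\hat\beta\|_1-\|\beta_0\|_1)}{d},\qquad a=\frac{\mu\|\delta_T\|_1}{d},\qquad b=\frac{\mu\|\delta_{T^c}\|_1}{d}.$$

Then $\langle u,X\delta\rangle=g\sigma_0d$, and $g\le1$ by Cauchy–Schwarz. Comparing $\hat\beta$ with $\hat\beta-t\delta$ in (1.2), and using the convexity of the penalty, we get

$$\hat\sigma+tkd\le\|\hat u+tX\delta\|_n,\qquad0\le t\le1.$$

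The subgradient inequality at $\beta_0$ and the choice $t=1$ give, respectively,

$$\sigma_0-gd\ \le\ \hat\sigma\ \le\ \sigma_0-kd.\tag{A.7}$$

Differentiating at $t=0$ gives $k\hat\sigma d\le\langle\hat u,X\delta\rangle$, which is also trivially true if $\hat u=0$. The right side equals $g\sigma_0d-d^2$, so

$$d\le g\sigma_0-k\hat\sigma.\tag{A.8}$$

By the triangle inequality, (A.7) and (2.6), in this order,

$$b-a\le k\le g\le(a+b)/c.$$

The outer terms give $b\le\bar ca$, so $a\le\rho$ by (2.5). Hence $k\ge-\rho$ and $cg\le k+2a\le k+2\rho$, that is,

$$g-k\le\frac{2\rho-(c-1)k}{c}.\tag{A.9}$$

If $k\le0$, substitute the upper bound of (A.7) into (A.8). Since $|k|\le\rho$,

$$(1-\rho^2)d\le(1-k^2)d\le(g-k)\sigma_0\le(1+1/c)\rho\,\sigma_0,$$

so $d\le B\sigma_0$.

If $k>0$, then (A.8) gives $d\le\sigma_0$, which completes the first claim. For the second, substitute the lower bound $\hat\sigma\ge\sigma_0-d$ into (A.8). By (A.9) and $2\rho<c-1$,

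$$(1-k)d\le(g-k)\sigma_0<(1-k)\frac{2\rho}{c}\sigma_0.\tag{A.10}$$

Since $k\le g\le1$, this forces $d<2\rho\sigma_0/c\le B\sigma_0$. ∎

*Proof of Theorem 2.* Define $k$ using the penalty $\|\Gamma\cdot\|_1$. Inequalities (A.7) and (A.8) still hold, since they used only the convexity of the penalty. From $ck\le cg\le\mu\|\Gamma\delta\|_1/d$ we get $\delta\in R_c$, so $g\le\varrho_c$. The definition of $\bar\kappa$ gives $-k\le\bar\zeta$. Therefore

$$d\le\varrho_c\sigma_0+\bar\zeta\hat\sigma\le\varrho_c\sigma_0+\bar\zeta(\sigma_0+\bar\zeta d).\qquad∎$$

## Appendix B. Proofs of Section 3.2

*Proof of Theorem 3.* Step 1 (The model). Let $\sigma=1$. For $\eta>0$, let $\epsilon_i$ equal $\eta$ with probability $1/(1+\eta^2)$ and $-1/\eta$ otherwise. This law has mean zero and variance one. Extend $e_1=(1,\dots,1)'$ to a triple $e_1,e_2,e_3$ that is orthonormal for $\langle\cdot,\cdot\rangle$. We work on the event $\epsilon=\eta e_1$, whose probability $(1+\eta^2)^{-n}$ is at least $1-\alpha$ for small $\eta$.

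In both examples $z_i=x_i$ and $f(z_i)=x_i'\beta_0$, where the only non-zero entry of $\beta_0$ is $\beta_{01}\ge1$. The criterion (2.4) equals $1/n$ at $\beta_0$. It is at least $1/n$ at every non-zero vector, and at least $1$ at zero. So Condition ASM holds whenever the columns have unit norm. On our event, $u=\eta e_1$ and $\sqrt{\widehat Q(\beta_0)}=\eta$.

Step 2 (The design for part (i)). For $0<\tau<\rho$ put

$$h=\sqrt{\rho^2-\tau^2},\qquad\theta=\frac{c\tau}{\rho^2}-1,\qquad w=(c-2\tau)e_1+2he_2.$$

As $\tau\uparrow\rho$, we have $\|w\|_n\to c-2\rho\in[0,1)$ and $\theta\to c/\rho-1\in[1,\bar c)$. Fix $\tau$ such that $\|w\|_n<1$ and $0<\theta<\bar c$. (For $c=1.1$ and $\rho=0.1$ one can take $\tau=0.08$. Then $h=0.06$, $\|w\|_n^2=0.898$ and $\theta=7.8<21$.)

With $N=\sqrt{h^2+(c-\tau)^2}$, define

$$X_1=\frac{-he_1+(c-\tau)e_2}{N},\qquad X_2,X_3=\frac{he_1+\tau e_2\pm\sqrt{c(c-2\tau)}\,e_3}{N},\qquad\frac\lambda n=\mu=\frac{ch}N.$$

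The columns have unit norm and are linearly independent. The score is $\tilde S=(-h,h,h)'/N$, so $\lambda=c\tilde\Lambda$.

Step 3 (The restricted eigenvalue). Let $\bar X=(X_2+X_3)/2$. Direct calculation gives

$$X_1-\theta\bar X=\frac{\mu}{\rho^2}(-\tau e_1+he_2).$$

This vector is orthogonal to $X_2$ and $X_3$, and its norm is $\mu/\rho$. Hence $\|Xv\|_n\ge|v_1|\mu/\rho$ for every $v\in\mathbb R^3$, with equality at $(1,-\theta/2,-\theta/2)'\in\Delta_{\bar c}$. Thus $\kappa_{\bar c}=\mu/\rho$, and (2.5) gives the prescribed $\rho$.

Step 4 (The estimator). Set

$$\beta_0=\Big(1+\frac{\eta\tau}{\mu},\,0,\,0\Big)',\qquad\beta^*=\Big(1,\ \frac{\eta(c-\tau)}{2\mu},\ \frac{\eta(c-\tau)}{2\mu}\Big)'.$$

Since $(c-\tau)\bar X-\tau X_1=\mu e_1$, we have $X\beta^*=X\beta_0+\eta e_1=Y$. Also $\langle w,X_j\rangle=\mu$ for $j=1,2,3$. So for every $\beta$,

$$\|Y-X\beta\|_n+\mu\|\beta\|_1\ge\langle w,Y-X\beta\rangle+\langle w,X\beta\rangle=\langle w,Y\rangle.$$

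Equality holds at $\beta^*$, whose entries are positive. At any other $\beta$ the residual is non-zero, and the inequality is strict because $\|w\|_n<1$. Thus $\beta^*$ is the unique minimizer, and $\|\beta^*-\beta_0\|_{2,n}=\eta$. This proves (i).

Step 5 (Part (ii)). Let $m=\rho/c$, $\ell=\sqrt{1-m^2}$, $X_1=-me_1+\ell e_2$ and $\lambda=n\rho$. Then $\kappa_{\bar c}=1$ and $\lambda=c\tilde\Lambda$. Put

$$D=\eta\Big(m+\frac{\rho\ell}{\sqrt{1-\rho^2}}\Big),\qquad\beta_0=1+D.$$

The criterion in (1.2) is

$$\sqrt{\eta^2\ell^2+(\beta-\beta_0+\eta m)^2}+\rho|\beta|.$$

It is strictly convex, and its derivative vanishes at $\beta=1$. So the prediction error is $D$. Since $\ell\ge\sqrt{1-\rho^2}$, we have $D\ge(1+1/c)\rho\eta$. ∎

*Proof of Corollary 1.* If $2\rho>c-1$ and $2B<1$, then $2\rho<1<c$, and Theorem 3(i) contradicts (1.3). If $2\rho<c-1$ or $2B\ge1$, the claims follow from Theorem 1.

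There remains the boundary $2\rho=c-1$. The proof of Theorem 1 applies with a weak inequality in (A.10), and gives $d\le B\sigma_0$ unless $k=1$. Suppose $k=1$. Then $g=1$, and (A.7) gives $\hat\sigma+kd=\sigma_0$, so $\beta_0$ also minimizes (1.2). Here $\sigma_0\ge d>0$, and $\beta_0\ne0$ because $\rho>0$. The derivative of the criterion along $(1-t)\beta_0$ at $t=0$ is therefore

$$\tilde S'\beta_0-\mu\|\beta_0\|_1\le-(1-1/c)\mu\|\beta_0\|_1<0,$$

a contradiction.

Finally, $B$ is continuous and increasing in $\rho$. So an exceptional $\rho<1$ exists exactly when $c<3$ and $2B<1$ at $\rho=(c-1)/2$. At that point $2B=4(c-1)/[c(3-c)]$, which is less than one exactly when $c^2+c-4<0$. ∎
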